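# When Must a Mediator Lose Money? Threshold Mechanisms with a Right to Reject

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator arranges the sale of an item, and either player may walk away for free after hearing the price. Fan and Shen found that the revenue-maximizing mechanism of such a mediator can lose money on some trades. We ask when these losses are unavoidable. Types are independent with positive densities, and valuations are continuous and non-decreasing in both types, so both sides may face adverse selection.

For every threshold trading rule, we determine the largest margin that the mediator can secure on all of its trades, over all multi-round protocols in which money moves only with the item. It is the infimum of the revenue per trade over the submarkets obtained by deleting the highest buyer types and the lowest seller types. Thus losses are avoidable exactly when the Myerson–Satterthwaite budget inequality holds in every such submarket. One round of reports and publicly announced random prices attain the bound. It follows that a revenue-maximizing threshold rule never needs to lose money. In the loss-making example of Fan and Shen, the entire optimal revenue can even be collected as a flat commission. For private values, we also characterize the randomized rules that can be run without losses.

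## 1 Introduction

A house is sold through a broker. The owner knows its quality, and the buyer knows how much they care about quality. The broker talks to each in private and may then propose a sale, quoting one price to each side. Either side can refuse, and then nobody pays anything.

Fan and Shen (2024) derive the revenue-maximizing mechanism for this mediator. It recommends trade according to a threshold rule. Each player's price depends only on that player's own report, so that it reveals nothing about the other side. They observe that the mediator then sometimes pays the seller more than it charges the buyer. A broker without working capital cannot run such a mechanism.

Is the loss caused by the trading rule, or only by the choice of prices? If participation were binding, standard transfers would spread the revenue evenly over all type profiles. The right to reject blocks this approach in two ways. A price that depends on the other player's report carries information about the value of the item. It also allows a player to misreport, wait for the price, and accept only when the price is favorable.

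In this paper we determine, for every threshold rule, how far the mediator can even out its earnings despite these two obstacles.

### 1.1 Our Contributions

We consider independent types, continuous valuations that are non-decreasing in both types, and protocols with no payments unless trade occurs. The *margin* of a protocol is the amount that the mediator is sure to keep on each trade. It may be negative.

Our main result, Theorem 1, is an exact formula for the best margin of any threshold rule. Delete the buyer types above one cutoff and the seller types below another, and compute the revenue per trade of the rule in the remaining market. The best margin is the infimum of these numbers. No regularity of the distributions is needed. The upper bound allows any number of rounds and privately quoted prices. The matching mechanism has one round, announces both prices, and gives up no revenue. Its construction rests on a decomposition of triangular matrices into profitable rank-one pieces.

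We deduce that any rule maximizing revenue among threshold rules can be run without losses (Theorem 2). We also determine when the revenue of a threshold rule can be collected as a flat commission (Theorem 3). In the example of Fan and Shen, their prices lose about 0.075 on some trades, while ours earn about 0.172 on each trade. The allocation and every type's expected utility are the same.

Finally, for private values we characterize all rules, including randomized ones, that can be run without losses (Theorem 4).

### 1.2 Additional Related Works

**Mediated trade.** Myerson and Satterthwaite (1983) show that, under interim participation, a single inequality decides whether a monotone trading rule can finance itself. Börgers and Norman (2009) convert ex ante into ex post budget balance under such participation constraints. Fan and Shen (2024) and Fan et al. (2024) maximize a mediator's revenue when the buyer's value depends on the seller's information. For private values, Loertscher and Niedermayer (2007) implement the optimal intermediary by a fee on the seller's posted price, and Niazadeh et al. (2014) study affine fees.

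**The right to reject.** Our incentive constraint is the veto constraint of Matthews and Postlewaite (1989) and Forges (1999). Gresik (1991) constructs ex post individually rational transfers for ex ante efficient rules in a class of private-value problems. Compte and Jehiel (2009) show that vetoes cause inefficiency even with correlated types. Shimer and Werning (2015) show that prices may have to conceal information when traders can walk away.

The closest work is Gerardi, Hörner and Maestri (2014), in which only the seller is informed. They show that the buyer's veto amounts to a non-negative buyer payoff on every upper tail of seller types. Lemma 2 extends that necessary condition to a privately informed buyer. With two informed players, one price lottery must satisfy two families of such conditions at once, and our main theorem says when it can. They allow randomized rules, so neither characterization contains the other.

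**Ex post deficits.** Le, Hämäläinen and Barilla (2026) minimize the worst-case deficit of efficient private-value trade under dominant strategies and interim participation. Babaioff, Nisan and Shaulker (2026) study dominant-strategy mechanisms that never run a deficit. We treat Bayesian incentives with rejection, interdependent values, and arbitrary threshold rules.

## 2 Preliminaries

The buyer has type $t\in T=[t_1,t_2]$ and the seller has type $q\in Q=[q_1,q_2]$. The types are independent, with distributions $F,G$ and positive densities $f,g$. A trade at prices $p=(p_b,p_s)$ gives the buyer $v(t,q)-p_b$, the seller $p_s-r(t,q)$, and the mediator $p_b-p_s$. Without trade, all three get zero.

Except in Section 6.1, we assume that **$v$ and $r$ are continuous and non-decreasing in each argument.**

The *linear model* of Fan and Shen has $v=\alpha_1(q)t+\alpha_2(q)$ with $\alpha_1>0$, and $r=kq$ with $k\ge0$. Its virtual surplus is
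$$w(t,q)=\alpha_1(q)\phi_b^-(t)+\alpha_2(q)-k\phi_s^+(q),$$
where $\phi_b^-(t)=t-\frac{1-F(t)}{f(t)}$ and $\phi_s^+(q)=q+\frac{G(q)}{g(q)}$. By *private values* we mean $v=t$ and $r=q$.

**Definition 1 (Threshold rule).** A threshold rule is a Borel set $D\subseteq T\times Q$ of trading profiles such that $(t,q)\in D$ implies $(t',q')\in D$ for all $t'\ge t$ and $q'\le q$.

In the linear model, some threshold rule maximizes revenue over all protocols (Fan and Shen, 2024, Theorems 1–3).

Given $D$, write
$$D_t=\{q:(t,q)\in D\},\qquad \tau(q)=\inf\{t:(t,q)\in D\},\qquad \kappa(t)=\sup D_t,$$
with $\inf\emptyset=t_2$ and $\sup\emptyset=q_1$. The *critical prices* of the buyer and the seller are
$$a(q)=v(\tau(q),q),\qquad c(t)=r(t,\kappa(t)).$$
The functions $\tau,\kappa,a,c$ are non-decreasing, and
$$v\ge a,\ \ r\le c\ \text{ on } D,\qquad v\le a,\ \ r\ge c\ \text{ off } D. \tag{1}$$

## 3 Mechanism Space

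### 3.1 Protocols and Solution Concept

**Definition 2 (Protocol).** A protocol is a game, committed to by the mediator, with three phases.

1. The mediator and the players exchange messages, in any number of rounds and with any randomization.
2. The mediator announces either "not trade", or "trade" with prices $(p_b,p_s)$. Each player learns at least their own price.
3. After "trade", each player accepts or rejects. The item and the money move only if both accept.

The general protocols of Fan and Shen also permit charges without trade. We exclude these, as their direct mechanisms do, because a forfeitable deposit would make rejection costly.

An *equilibrium* is a Bayesian Nash equilibrium in which every type best responds and payments are integrable. Our impossibility results therefore cover perfect Bayesian equilibria too.

**Definition 3 (Implementation and margin).** An equilibrium *implements* $\pi:T\times Q\to[0,1]$ if trade has probability $\pi(t,q)$ at almost every profile. It implements $D$ if it implements $\mathbf 1_D$. It has *margin* $\gamma$ if $p_b-p_s\ge\gamma$ almost surely when trade occurs.

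### 3.2 Direct Mechanisms with Fair Prices

A *direct mechanism* for $D$ collects one private report from each player. If the reports lie in $D$, it draws $p$ from a distribution that depends on them and announces both prices. The players then decide simultaneously.

**Definition 4 (Fair prices).** The prices are *fair* if, for every bounded Borel function $h$,
$$\mathbf E[\mathbf 1_D\,h(p)\,(a(q)-p_b)\mid t]=0\ \text{ for all }t,\qquad \mathbf E[\mathbf 1_D\,h(p)\,(c(t)-p_s)\mid q]=0\ \text{ for all }q.$$

In words, each player's price is their expected critical price, given everything they observe.

**Lemma 1.** *With fair prices, reporting truthfully and always accepting is an equilibrium. The buyer's utility is $V(t)=\int (v(t,q)-a(q))^+\,dG$, the seller's is $\int(c(t)-r(t,q))^+\,dF$, and the revenue is*
$$\mathrm{Rev}(D)=\mathbf E[\mathbf 1_D\,(a(q)-c(t))].$$

*Proof.* Suppose type $t$ reports $t'$ and accepts with probability $h(p)$. By fairness, their payoff is
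$$\mathbf E\big[\mathbf 1_D(t',q)\,h(p)\,(v(t,q)-a(q))\big]\le V(t).$$
By (1), equality holds when $t'=t$ and $h\equiv1$. The seller's case is symmetric. Taking $h\equiv 1$ in Definition 4 gives the revenue. ∎

The own-type prices of Fan and Shen give these same utilities, since in both mechanisms the types $t_1$ and $q_2$ gain nothing from participating.

## 4 Problem Analysis

A mediator that never loses money must be profitable on average. The right to reject forces a local version of this requirement.

**Definition 5 (Submarket).** For $x\in T$ and $y\in Q$, let
$$W(x,y)=\{(t,q)\in D:\ t\le x,\ q\ge y\},\qquad \Pi(x,y)=\mathbf E[\mathbf 1_{W(x,y)}\,(a(q)-c(t))].$$

In the linear model, integration by parts gives
$$\Pi(x,y)=\iint_{W(x,y)}\Big[\alpha_1(q)\Big(t-\frac{F(x)-F(t)}{f(t)}\Big)+\alpha_2(q)-k\Big(q+\frac{G(q)-G(y)}{g(q)}\Big)\Big]\,dF\,dG .$$
So $\Pi(x,y)\ge0$ is the Myerson–Satterthwaite budget inequality for the distributions truncated to $t\le x$ and $q\ge y$. Without truncation we get $\mathrm{Rev}(D)=\mathbf E[\mathbf 1_D w]$.

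**Lemma 2.** *In any equilibrium that implements $D$, the mediator's expected earnings from the profiles in $W(x,y)$ are at most $\Pi(x,y)$.*

The reason is a double deviation. Suppose some buyer type paid more than the critical prices, on average, for the qualities above $y$. Then type $\tau(y)$ would gain by imitating that type and rejecting the highest prices. The seller has a symmetric deviation. The proof is in Appendix A.

## 5 The Optimal Margin

Our main result is that submarkets are the only obstruction.

**Theorem 1.** *Let $v,r$ be continuous and non-decreasing in both types, let $D$ be a threshold rule with $\Pr(D)>0$, and let $\gamma\in\mathbb R$. The following are equivalent.*

1. *Some equilibrium of some protocol implements $D$ with margin $\gamma$.*
2. *$\Pi(x,y)\ge\gamma\Pr(W(x,y))$ for all $x\in T$ and $y\in Q$.*
3. *Some direct mechanism for $D$ has fair prices that always satisfy $p_b-p_s\ge\gamma$.*

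*Hence the largest margin is*
$$\gamma^*(D)=\inf_{x,y:\ \Pr(W(x,y))>0}\ \mathbf E[\,a(q)-c(t)\mid W(x,y)\,],$$
*and it is attained together with revenue $\mathrm{Rev}(D)$.*

**Example 1.** Let the types be uniform on $[0,1]$, with $v=t+\beta q$ and $r=q+\beta t$ for some $\beta\in[0,1)$. Take $D=\{t-q\ge d\}$ with $d\in[0,1)$.

On $D$ we have $a-c=2d-(1+\beta)(t-q)$. A submarket is a triangle with legs of length $L\le1-d$, on which $t-q$ has mean $d+L/3$. Therefore
$$\gamma^*(D)=(1-\beta)d-\frac{(1+\beta)(1-d)}3 .$$
Losses can be avoided exactly when $d\ge\frac{1+\beta}{4-2\beta}$.

To construct the prices, we split the trading region into pieces on which the two types remain independent. The mediator announces the piece and quotes the average critical prices on it. These prices are fair, so the task is to make every piece profitable.

We first solve a finite version. Fix numbers $a_1<\dots<a_n$ and $c_1<\dots<c_n$. The *profit* of an $n\times n$ matrix $M$ is $\sum_{i,j}M_{ij}(a_j-c_i)$. A *block* is a matrix $(\xi_i\zeta_j)$ with $\xi,\zeta\ge0$ and non-negative profit.

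**Lemma 3.** *Let $f_i,g_j\ge0$ and $M_{ij}=f_ig_j\mathbf 1\{j\le i\}$. Suppose that*
$$P[l,m]:=\sum_{l\le j\le i\le m}f_ig_j(a_j-c_i)\ge0\qquad\text{for all }l\le m.$$
*Then $M$ is a finite sum of blocks.*

A limiting argument then handles continuous types.

**Lemma 4.** *If $\Pi(x,y)\ge0$ for all $x,y$, then some direct mechanism for $D$ has fair prices that always satisfy $p_b\ge p_s$.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 1.* Adding $\gamma$ to both $r$ and $p_s$ changes neither player's payoff and lowers $a-c$ by $\gamma$. So we may assume $\gamma=0$. Lemma 2 gives $1\Rightarrow2$, Lemma 4 gives $2\Rightarrow3$, and Lemma 1 gives $3\Rightarrow1$. ∎

We now apply the criterion to a revenue-maximizing mediator.

**Theorem 2.** *In the setting of Theorem 1, if $D$ maximizes $\mathrm{Rev}$ among threshold rules, then $\gamma^*(D)\ge0$. Its full revenue can thus be earned without losing money on any trade.*

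*Proof.* The set $D'=D\setminus W(x,y)$ is again a threshold rule. Since $D'\subseteq D$, its critical prices satisfy $a'\ge a$ and $c'\le c$. Therefore
$$\mathrm{Rev}(D)\ge \mathrm{Rev}(D')\ge \mathrm{Rev}(D)-\Pi(x,y),$$
and so $\Pi(x,y)\ge0$. ∎

Sometimes the mediator's earnings can be made the same on every trade. Let $\bar\gamma=\mathrm{Rev}(D)/\Pr(D)$ be the revenue per trade.

**Theorem 3.** *In the setting of Theorem 1, $D$ can be implemented with the flat commission $p_b-p_s=\bar\gamma$ almost surely if and only if $\gamma^*(D)=\bar\gamma$. This holds whenever $\mathrm{Rev}(D')\ge\bar\gamma\Pr(D')$ for all rules $D'$ of the form $D\cap\{q\le y\}$ or $D\cap\{t\ge x\}$.*

The proof is in Appendix B. The sufficient condition says that excluding the least eager types on either side does not lower the revenue per trade. In the linear model it follows from
$$\mathbf E[w\mid q,D]\ \text{ is non-increasing in }q,\qquad \mathbf E[w\mid t,D]\ \text{ is non-decreasing in }t. \tag{2}$$

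**Example 2.** The example of Fan and Shen has uniform types on $[1,2]$, $v=tq$ and $r=1.5q$. Here $w=2tq-5q+1.5$, and the optimal rule is $D=\{t\ge2.5-0.75/q\}$. Near the profile $(1.75,1)$, their prices lose about $4.5\ln1.5-1.75\approx0.075$.

Direct computation gives $\mathbf E[w\mid q,D]=0.75-0.5q$ and $\mathbf E[w\mid t,D]=t-1.75$, so (2) holds. The optimal revenue can therefore be collected as the flat commission
$$\bar\gamma=\frac{\int_1^{1.5}q\,(0.75/q-0.5)^2\,dq}{\int_1^{1.5}(0.75/q-0.5)\,dq}=\frac{18\ln1.5-7}{24\ln1.5-8}\approx0.172 .$$

## 6 Avoiding Losses in General Cases

### 6.1 Values That Are Not Monotone in Quality

Fan and Shen do not require $v$ to increase in $q$, but Theorem 1 needs this. Take uniform types on $[0,1]$, $v=t+2-2q$, $r=q$ and $D=T\times Q$. The posted price $1$ implements $D$ with margin $0$, although $\Pi(1,y)<0$ for $0<y<1$.

When the seller's value is private, as in the linear model, losses remain avoidable for an elementary reason. The mechanism below is a buyer-side version of the fee-setting idea of Loertscher and Niedermayer (2007).

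**Proposition 1.** *Let $r=r(q)$ be continuous and non-decreasing, and let $v$ be continuous and non-decreasing in $t$. If $D$ maximizes $\mathrm{Rev}$ among threshold rules, then the prices $p_b=\mathbf E[a(q)\mid q\le\kappa(t)]$ and $p_s=r(\kappa(t))$ implement $D$ with margin $0$ and revenue $\mathrm{Rev}(D)$.*

*Proof.* These prices are fair, and (1) and Lemma 1 use only monotonicity in a player's own type. Let $N(y)=\int_{q_1}^y a\,dG-r(y)G(y)$. Then
$$N(\kappa(t))=(p_b-p_s)\,G(\kappa(t)),\qquad \mathrm{Rev}(D)=\int N(\kappa(t))\,dF.$$
Let $\kappa'(t)$ be the largest maximizer of $N$ on $[q_1,\kappa(t)]$. It is non-decreasing in $t$, so $D'=\{q<\kappa'(t)\}$ is a threshold rule contained in $D$. Its critical price satisfies $a'\ge a$, so $\mathrm{Rev}(D')\ge\int N(\kappa'(t))\,dF$. Optimality of $D$ now forces $N(\kappa(t))=N(\kappa'(t))\ge N(q_1)=0$ for almost every $t$. ∎

### 6.2 Randomized Rules with Private Values

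Let $\pi:T\times Q\to[0,1]$ be Borel. Assume that $R_b(t)=\int\pi\,dG$ is non-decreasing and $R_s(q)=\int\pi\,dF$ is non-increasing, as incentive compatibility requires. Define
$$I_t(s)=\int_s^t\big(R_b(t)-R_b(u)\big)\,du,\qquad \Phi_t(z)=\min_{s\in[t_1,t]}\{sz+I_t(s)\},$$
$$\Psi_q(z)=\max_{s\in[q,q_2]}\Big\{sz-\int_q^s\big(R_s(q)-R_s(u)\big)\,du\Big\}.$$
Here $\Phi_t(z)$ bounds what type $t$ can be charged on trades of total probability $z$. Likewise, $\Psi_q(z)$ bounds from below what type $q$ must be paid.

**Theorem 4.** *With private values, such a rule $\pi$ can be implemented with margin $0$ if and only if every Borel set $E\subseteq T\times Q$ satisfies*
$$\int\Phi_t\Big(\int\mathbf 1_E\,\pi\,dG\Big)dF\ \ge\ \int\Psi_q\Big(\int\mathbf 1_E\,\pi\,dF\Big)dG. \tag{3}$$

The proof, in Appendix C, follows the idea of the sandwich theorem of Frank (1982). This criterion ranges over all sets, whereas Theorem 1 needs only two parameters.

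## 7 Discussion

We record three consequences of Section 5 for private values.

**Fact 1.** *A rule can be profitable on average and still lose money on some trades in every protocol.*

Take uniform types on $[0,1]$ and $D=\{t\ge\frac23,\ q\le\frac13\}\cup\{q\le\min(t,\varepsilon)\}$, with $0<\varepsilon<\frac1{27}$. Since $w\ge-1$ on $D$, we have $\mathrm{Rev}(D)\ge\frac1{27}-\varepsilon>0$. On $W(\varepsilon,0)$, however, $a-c=q-t$ has mean $-\varepsilon/3$. Profits elsewhere cannot finance efficient trade in this corner.

**Fact 2.** *If $T=Q$, the smallest cap on the subsidy per trade that permits efficient trade is $\sup_{y<x}\mathbf E[t-q\mid y\le q\le t\le x]$.*

This is Theorem 1 with $a(q)=q$ and $c(t)=t$. For uniform types on $[0,1]$ the cap is $1/3$, against $1$ for the VCG mechanism. Le et al. (2026) obtain $1/4$ under different constraints, using charges that are due even without trade.

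**Fact 3.** *If $(1-F)/f$ is non-increasing and $G/g$ is non-decreasing, the optimal revenue can be collected as a flat commission.*

For the optimal rule $\{\phi_b^-(t)\ge\phi_s^+(q)\}$, we have $\mathbf E[w\mid q,D]=\tau(q)-\phi_s^+(q)$. Since $\phi_b^-$ has slope at least one, $\tau$ grows no faster than $\phi_s^+$. This gives the first half of (2), and the second half is symmetric.

## 8 Conclusion

For independent types and monotone valuations, we found the best margin that a mediator can guarantee under any threshold rule when rejection is free. It is set by the least profitable submarket, and neither extra rounds nor private quotes improve it. The losses observed by Fan and Shen come from their choice of prices and can be removed at no cost in revenue.

Our general price lottery is obtained as a limit, and we do not have a closed form for it. We also leave open the characterization of randomized rules with interdependent values.

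# Appendix

Throughout, $\omega$ is a common modulus of continuity of $v$ and $r$ in the maximum norm.

## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 2

Let $U(t)$ be the buyer's equilibrium utility. By (1), $V(t)=\int_{D_t}(v(t,q)-a(q))\,dG$. Let $T_0$ be the full-measure set of types $t$ that trade with probability $\mathbf 1_D(t,q)$ for almost every $q$.

**Step 1: $U-V$ is constant.** Take $s<t$ in $T_0$ and put $\Delta(q)=v(t,q)-v(s,q)$. Each type can imitate the other, so
$$\int_{D_s}\Delta\,dG\ \le\ U(t)-U(s)\ \le\ \int_{D_t}\Delta\,dG .$$
The same bounds hold for $V(t)-V(s)$. Hence $U-V$ changes by at most $\omega(t-s)\,G(D_t\setminus D_s)$ between $s$ and $t$. Summing over ever finer partitions shows that $U-V$ equals a constant $u$ on $T_0$.

Imitation also gives $|U(t)-U(s)|\le\omega(|t-s|)$ for all $s,t\in T$, and $V$ is continuous. So $U=V+u$ on all of $T$.

**Step 2: the double deviation.** Fix $t\in T_0$ and $y\in Q$. In this step, expectations refer to the play in which the buyer follows the strategy of type $t$. Let $S$ be the event that trade occurs and $q\ge y$. We claim that
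$$\mathbf E[p_b\mathbf 1_S]\le\mathbf E[a(q)\mathbf 1_S]. \tag{4}$$

We may assume $\Pr(S)>0$, so that $[q_1,y]\subseteq D_t$. Put $s=\tau(y)$. Monotonicity of $\tau$ gives $v(s,q)\ge a(q)$ for $q<y$, and $v(s,q)\le a(q)$ for $q\ge y$. Thus
$$V(s)=\int_{q_1}^{y}(v(s,q)-a(q))\,dG.$$
By Step 1, type $t$ pays $\int_{D_t}a\,dG-u$ in expectation. So by imitating $t$, type $s$ gets
$$U(s)+\mathbf E[(v(s,q)-a(q))\mathbf 1_S].$$

Let $H$ be the event of probability $\Pr(S)$ consisting of the trades with the highest values of $p_b$, with ties broken by a private coin. Type $s$ can imitate $t$ and cancel exactly these trades by rejecting. Doing so subtracts $\mathbf E[(v(s,q)-p_b)\mathbf 1_H]$ from the payoff above. The result cannot exceed $U(s)$, so
$$\mathbf E[p_b\mathbf 1_H]\le\mathbf E[a(q)\mathbf 1_S]+\mathbf E[v(s,q)\mathbf 1_H]-\mathbf E[v(s,q)\mathbf 1_S].$$
Among events of this probability on which trade occurs, $H$ has the highest prices and $S$ has the highest qualities. Hence $\mathbf E[p_b\mathbf 1_S]\le\mathbf E[p_b\mathbf 1_H]$ and $\mathbf E[v(s,q)\mathbf 1_H]\le\mathbf E[v(s,q)\mathbf 1_S]$. This proves (4).

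**Step 3: combining the two sides.** Write $W=W(x,y)$. Integrating (4) over $t\le x$ gives $\mathbf E[p_b\mathbf 1_W]\le\mathbf E[a\mathbf 1_W]$. The substitution
$$(t,q,v,r,p_b,p_s)\mapsto(-q,-t,-r,-v,-p_s,-p_b)$$
exchanges the players and preserves all assumptions. It yields $\mathbf E[p_s\mathbf 1_W]\ge\mathbf E[c\mathbf 1_W]$. Subtracting proves the lemma. ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 3

Call a nonempty interval $[l,m]$ of indices *tight* if $P[l,m]=0$. Set $P=0$ on empty intervals. We induct on $n$ and, for fixed $n$, on the number of non-tight intervals.

**Case 1: $n\le2$.** If $n=1$, then $M$ is a block. If $n=2$, let $A,B,C$ be the profits of the entries $(1,1),(2,2),(2,1)$. Then $A,B\ge0$ and $A+B+C\ge0$. Choose $\theta\in[0,1]$ with $A=\theta(A+B)$.

Join a fraction $\theta$ of entry $(2,1)$ to entry $(1,1)$, and join the rest to entry $(2,2)$. The first piece lies in one column and the second in one row. Their profits are $\theta(A+B+C)$ and $(1-\theta)(A+B+C)$, so both are blocks.

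**Case 2: some $f_i$ or $g_j$ is zero.** If $f_n=0$, then row $n$ and column $n$ vanish, and we delete index $n$.

If $f_i=0$ with $i<n$, then columns $i$ and $i+1$ are $g_i$ and $g_{i+1}$ times a common vector. Merge the two indices into one. Give it the buyer data $(f_{i+1},c_{i+1})$, the seller mass $g_i+g_{i+1}$, and the $g$-weighted average of $a_i$ and $a_{i+1}$ (or $a_i$ if both weights vanish). Both sequences remain strictly increasing, and each new interval has the profit of an old one.

Decompose the merged matrix by induction. In each block, split the merged column in the ratio $g_i:g_{i+1}$ and restore the zero row. This preserves rank one and profit. The case $g_j=0$ is symmetric.

**Case 3: $[1,n-1]$ or $[2,n]$ is tight.** If $[1,n-1]$ is tight, the last row has profit $P[1,n]\ge0$. It is therefore a block, and induction applies to the rest of $M$. If $[2,n]$ is tight, use the first column.

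**Case 4: none of the above.** We use an uncrossing argument in the style of Edmonds and Giles (1977). We claim that no two tight intervals $[l,m]$ and $[l',m']$ satisfy $l<l'\le m+1$ and $m<m'$.

Suppose that two do. Counting entries gives
$$P[l,m']+P[l',m]=P[l,m]+P[l',m']+\sum_{i=m+1}^{m'}\ \sum_{j=l}^{l'-1}f_ig_j(a_j-c_i). \tag{5}$$
Tightness of $[l,m]$ gives
$$f_m\sum_{j=l}^m g_j(a_j-c_m)=P[l,m]-P[l,m-1]\le0 .$$
So the $g$-weighted average of $a_j$ over $[l,m]$ is at most $c_m$. Since $a_j$ increases, the same holds over the prefix $[l,l'-1]$. All masses are positive and $c_i>c_m$ for $i>m$, so the double sum in (5) is negative. The right side of (5) is then negative and the left side is not. This contradiction proves the claim.

Consider the tight intervals that are maximal among those other than $[1,n]$. By the claim, they are pairwise disjoint and non-adjacent. Together with the remaining singletons, they partition $[1,n]$ into at least two *parts*.

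There are in fact at least three parts. If there were exactly two, they would be adjacent, so one would be a non-tight singleton. The other would have $n-1\ge2$ elements and so be tight, which is Case 3.

We can therefore choose a nonzero vector $(\theta_i)$, constant on each part, that satisfies the two linear equations
$$\sum_i\theta_i=0,\qquad \sum_{j\le i}\theta_if_ig_j(a_j-c_i)=0 .$$
Replace $f_i$ by $f_i^s=(1+s\theta_i)f_i$. The value $P[1,n]$ does not change. Every other tight interval lies in one part, so its profit is only rescaled. Thus all tight intervals stay tight for every $s$.

The values of $s$ for which $f^s$ satisfies the hypotheses form a closed interval with $0$ in its interior. It is bounded because $\theta$ has entries of both signs. At each endpoint, either a mass vanishes or one more interval is tight. So both endpoint matrices are sums of blocks, by Case 2 or by induction. The matrix $M$ is a convex combination of them. ∎

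### B.2 Proof of Lemma 4

Let
$$\Gamma=\{(t,q):\tau(q-)\le t\le\tau(q+)\},\qquad \tau(q_1-):=t_1,\quad \tau(q_2+):=t_2 .$$
This is a continuous curve from $(t_1,q_1)$ to $(t_2,q_2)$ along which both coordinates are non-decreasing. It contains all points $(\tau(q),q)$ and $(t,\kappa(t))$.

**Step 1: discretization.** Fix $\delta\in(0,1)$. Choose successive points $(t^i,q^i)$, $i=0,\dots,n$, on $\Gamma$, including both ends, with consecutive points at distance at most $\delta$. Let $T_i=(t^{i-1},t^i)$ and $Q_i=(q^{i-1},q^i)$. These intervals may be empty. Let $f_i$ and $g_i$ be their probabilities.

For $q\in Q_j$ we have $\tau(q)\in[t^{j-1},t^j]$, and for $t\in T_i$ we have $\kappa(t)\in[q^{i-1},q^i]$. So the cell $T_i\times Q_j$ lies inside $D$ if $j<i$ and outside $D$ if $j>i$.

If a nonempty diagonal cell meets $D$ in a null set, then $\tau=t^i$ on $Q_i$. In that case $(t^i,q^{i-1})\in\Gamma$, and we add this point to the grid. We may thus assume that every nonempty diagonal cell meets $D$ with positive probability.

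Set
$$a_j=v(t^j,q^j)+\frac{j\delta}{n},\qquad c_i=r(t^{i-1},q^{i-1})-\frac{(n-i)\delta}{n},\qquad \varepsilon=\omega(\delta)+\delta .$$
Both sequences increase strictly. We have $0\le a_j-a(q)\le\varepsilon$ on $Q_j$, and $0\le c(t)-c_i\le\varepsilon$ on $T_i$.

Up to a null set, $W(t^m,q^{l-1})$ is the part of $D$ in the cells with $l\le j\le i\le m$. Taking $l=m=i$ and using $\Pi\ge0$ shows that $a_i\ge c_i$ whenever $f_ig_i>0$. Filling in the diagonal cells therefore adds non-negative profit, and
$$P[l,m]\ge\Pi(t^m,q^{l-1})\ge0 .$$
So Lemma 3 applies.

**Step 2: approximately fair prices.** At a profile in $T_i\times Q_j$ with $j\le i$, draw the block $(\xi,\zeta)$ with probability $\xi_i\zeta_j/(f_ig_j)$. Then set
$$p_b=\frac{\sum_j\zeta_ja_j}{\sum_j\zeta_j},\qquad p_s=\frac{\sum_i\xi_ic_i}{\sum_i\xi_i}.$$
The block has non-negative profit, so $p_b\ge p_s$.

Let $\mu_\delta$ be the resulting sub-probability measure of $(t,q,p)$. Given the block, $t$ and $q$ are independent. Hence, for every bounded Borel $h$,
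$$\Big|\int h(t,p)\,(a(q)-p_b)\,d\mu_\delta\Big|\le\varepsilon\|h\|_\infty,\qquad \Big|\int h(q,p)\,(c(t)-p_s)\,d\mu_\delta\Big|\le\varepsilon\|h\|_\infty. \tag{6}$$
The $(t,q)$-marginal of $\mu_\delta$ differs from $\mathbf 1_D\,dF\,dG$ by a mass of at most $\sum_if_ig_i\le\max_if_i$. This tends to zero with $\delta$.

**Step 3: the limit.** All the measures $\mu_\delta$ live on one compact subset of $\{p_b\ge p_s\}$. Let $\mu$ be a weak limit along a sequence $\delta\to0$. Its $(t,q)$-marginal is $\mathbf 1_D\,dF\,dG$.

The bounded monotone functions $a$ and $c$ are continuous $\mu$-almost everywhere. So the integrals in (6) vanish under $\mu$ for all continuous $h$, and hence for all bounded Borel $h$.

Disintegrate $\mu$ to obtain a price distribution on $\{p_b\ge p_s\}$ for each $(t,q)\in D$. Using a countable dense family of continuous test functions, we see that Definition 4 holds for all types outside Borel null sets $N_b\subseteq T$ and $N_s\subseteq Q$.

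If $t\in N_b$, reset the prices to $p_b=p_s=a(q)$. If $t\notin N_b$ and $q\in N_s$, reset them to $p_b=p_s=c(t)$. The exceptional types now face fair prices, and every other type is affected with probability zero. ∎

### B.3 Proof of Theorem 3

The whole market is a submarket, so $\gamma^*\le\bar\gamma$. A flat commission $\bar\gamma$ has margin $\bar\gamma$, which forces equality. Conversely, if $\gamma^*=\bar\gamma$, Theorem 1 gives a spread that is at least $\bar\gamma$ and has mean $\bar\gamma$. It is therefore constant almost surely.

For the sufficient condition, add $\bar\gamma$ to $r$, so that $\mathrm{Rev}(D)=0$. We must show that $\Pi\ge0$.

Parametrize $\Gamma$ by Lipschitz non-decreasing functions $(t(\ell),q(\ell))$, $\ell\in[0,1]$. Put $X=1-F(t(\ell))$ and $Y=G(q(\ell))$, and let $\hat v,\hat r$ be the values of $v,r$ along the curve. For $l<m$, integrate $a(q)$ first over $t$, and $c(t)$ first over $q$. This gives
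$$\Pi(t(m),q(l))=\int_l^m\big(\hat v\,\tilde X\,dY+\hat r\,\tilde Y\,dX\big),\qquad \tilde X=X-X(m),\quad \tilde Y=Y-Y(l). \tag{7}$$
Let $Z(\ell)=\int_0^\ell(\hat vX\,dY+\hat rY\,dX)$. Then $Z(1)=\mathrm{Rev}(D)=0$.

Under the rule $D\cap\{q\le q(\ell)\}$, the seller's critical price against $t>t(\ell)$ becomes $r(t,q(\ell))\ge\hat r(\ell)$. The other critical prices on its trades are unchanged. Symmetrically, under $D\cap\{t\ge t(\ell)\}$, the buyer's critical price against $q<q(\ell)$ becomes $v(t(\ell),q)\le\hat v(\ell)$. The hypothesis therefore gives, at every $\ell$,
$$0\le \mathrm{Rev}(D\cap\{q\le q(\ell)\})\le Z-\hat rXY,\qquad 0\le \mathrm{Rev}(D\cap\{t\ge t(\ell)\})\le\hat vXY-Z .$$

On the interval $J$ where $XY>0$, the function $\rho=Z/(XY)$ thus satisfies $\hat r\le\rho\le\hat v$. Differentiating $Z=\rho XY$ gives
$$d\rho=(\hat v-\rho)\frac{dY}{Y}-(\rho-\hat r)\frac{dX}{X}.$$
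For $l<m$ in $J$, subtract $\int_l^m d(\rho\tilde X\tilde Y)=0$ from (7). We obtain
$$\Pi(t(m),q(l))=\int_l^m(\hat v-\rho)\,\tilde X\,\frac{Y(l)}{Y}\,dY+\int_l^m(\rho-\hat r)\,\tilde Y\,\frac{X(m)}{X}\,(-dX)\ \ge\ 0 .$$
Every submarket of positive probability arises from some $l<m$ in the closure of $J$, and $\Pi$ is continuous. Hence $\Pi\ge0$ everywhere. ∎

## C Omitted Proofs in Section 6

### C.1 Proof of Theorem 4

**Necessity.** The envelope formula gives $U(t)-U(s)=\int_s^tR_b$. A type $s\le t$ can imitate $t$ and reject all prices above $s$. For almost every $t$, this deviation yields
$$U(t)-(t-s)R_b(t)+\mathbf E[(p_b-s)^+\mathbf 1_{\mathrm{trade}}\mid t]. \tag{8}$$
This is at most $U(s)$ exactly when the last term is at most $I_t(s)$.

Since $p_b\le s+(p_b-s)^+$, type $t$ pays at most $\Phi_t(z)$ on any set of trades of probability $z$. Symmetrically, type $q$ receives at least $\Psi_q(z)$. Integrating $p_b\ge p_s$ over the trades in $E$ gives (3).

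**Sufficiency.** We work in $L^2(\pi\,dF\,dG)$. Let $K_b$ be the set of functions $p_b(t,q)\in[t_1,t]$ such that, for almost every $t$,
$$\int p_b\,\pi\,dG=\Phi_t(R_b(t))=tR_b(t)-\int_{t_1}^tR_b,\qquad \int(p_b-s)^+\pi\,dG\le I_t(s)\ \text{ for all }s\in[t_1,t].$$
For the exceptional types, use the constant price that satisfies the first equation. Both conditions then hold for every $t$.

Under such prices, truthful reporting and acceptance give the buyer $U(t)=\int_{t_1}^tR_b$, and this is optimal. For a true type $s\le t$ reporting $t$, this follows from (8). For $s>t$, the last term of (8) vanishes and the claim follows from convexity of $U$.

Define $K_s$ symmetrically. Both sets are convex, bounded and closed, hence weakly compact. It suffices to find $p_b\in K_b$ and $p_s\in K_s$ with $p_b\ge p_s$.

Consider a chain of Borel sets $\emptyset=E_0\subseteq\dots\subseteq E_n=T\times Q$, and put $z_i(t)=\int\mathbf 1_{E_i}\pi\,dG$. On $E_i\setminus E_{i-1}$, let $p_b$ be the slope of the chord of $\Phi_t$ between $z_{i-1}(t)$ and $z_i(t)$. Layers of zero mass can be ignored.

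The function $\Phi_t$ is concave, has slopes in $[t_1,t]$, and vanishes at $0$. So $\int\mathbf 1_{E_i}p_b\,\pi\,dG=\Phi_t(z_i)$ for all $i$. The chord slopes are non-increasing in $i$, so for each $s\in[t_1,t]$ there is an $i$ with
$$\int(p_b-s)^+\pi\,dG=\Phi_t(z_i)-sz_i\le I_t(s).$$
Thus $p_b\in K_b$. Construct $p_s\in K_s$ from $\Psi_q$ in the same way. By (3), this pair satisfies $\langle\mathbf 1_{E_i},p_b-p_s\rangle\ge0$ for every $i$.

Now suppose that $K_b-K_s$ contains no non-negative function. Separating it from the non-negative cone gives $h\ge0$ with
$$\sup_{p_b\in K_b,\ p_s\in K_s}\langle h,\,p_b-p_s\rangle<0.$$
By boundedness, we may take $h$ to be a simple function. It is then a non-negative combination of the indicators of a chain. The pair constructed from that chain has $\langle h,p_b-p_s\rangle\ge0$, a contradiction. ∎
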